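# Steepest descent for minimization problems with the Polyak–Łojasiewicz condition: acceleration by random relative error of the gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study steepest descent with exact line search when the gradient carries a random relative error, uniformly distributed in a ball. Any fixed positive error level accelerates the method on all smooth Polyak–Łojasiewicz functions of two variables, convex or not. The expected number of iterations is $O(\sqrt\kappa\log(1/\varepsilon))$, while the worst case with exact gradients has order $\kappa\log(1/\varepsilon)$. At a nondegenerate minimum the rate is almost surely exactly the Chebyshev rate, whatever the error level. Acceleration also occurs in every dimension if the objective has one stiff direction. For quadratics, the dependence on the spectrum is determined up to a logarithm.

## 1. Introduction

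Gradient methods owe their wide use to cheap iterations and weak requirements on the objective. Their main defect is slow convergence on ill-conditioned problems. For an $L$-smooth function satisfying the Polyak–Łojasiewicz (PL) condition with constant $\mu$, gradient descent reaches relative accuracy $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ iterations, where $\kappa=L/\mu$ [1, 2]. In high dimension this order is optimal for first-order methods [3]. For steepest descent with exact line search it is attained already on a quadratic of two variables, where the trajectory forms a zigzag [4, 5].

In applications the gradient is often known only up to a relative error $\alpha$ [6]. The theory treats this error as a loss. De Klerk, Glineur and Taylor [5] showed that, for exact line search on strongly convex functions, the worst error replaces $\kappa$ by $\kappa(1+\alpha)/(1-\alpha)$. Puchinin and Stonyakin [7] proposed methods for PL functions that adapt to $L$ and $\alpha$. Recently Vasin, Tyurin and Gasnikov [8] extended this approach to composite errors. All these guarantees are at least linear in $\kappa$. On strongly convex problems, momentum methods keep the order $\sqrt\kappa$ when the error is small [8] or unbiased [9].

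Randomness in the *step size* is known to help. Raydan and Svaiter [10] observed this numerically for steepest descent. Inverse step sizes drawn from the arcsine law on $[\mu,L]$ give the Chebyshev rate on quadratics [11] and, as Altschuler and Parrilo proved, on separable strongly convex functions [12]. That method must know $\mu$ and $L$. For exact line search along uniformly random directions in $\mathbb R^n$, the guarantee of [13] is $O(n\kappa\log(1/\varepsilon))$.

The question of this paper comes from the experiments in [7], where the error is drawn uniformly from a ball. After 1000 iterations on the Rosenbrock function, the objective is $0.0074$ for $\alpha=0.001$ and only $0.0018$ for $\alpha=0.5$. The advantage is gone after 10000 iterations, and on the 100-dimensional Nesterov–Skokov function a larger error is harmful. *Can a random relative error improve the order of convergence of a gradient method, and on which problems?*

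We show that it can when the step size is chosen by exact line search.

1. On every smooth PL function of two variables, the expected number of iterations is $O(\sqrt\kappa\log(1/\varepsilon)+\alpha^{-7}\log(\kappa/\varepsilon))$ (Theorem 1).
2. In any dimension, if the curvature is of order $L$ in one direction and at most $\ell$ in the others, the leading factor $L/\mu$ is replaced by $\sqrt{L\ell}/\mu$ (Theorem 2).
3. At a nondegenerate minimum in the plane, the rate is exactly the Chebyshev rate (Theorem 3).
4. A second stiff direction destroys the effect, up to a logarithm (Theorem 4). So does the backtracking rule of [7, Algorithm 1] (Theorem 5).

The accelerated method uses no momentum and knows none of $L,\mu,\alpha$. The upper bounds require neither convexity nor separability. We have not found earlier results in which a relative gradient error improves the order in $\kappa$.

## 2. Problem statement and basic notions

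We consider the problem $\min_{x\in\mathbb R^n}f(x)$, $n\ge2$, with optimal value $f^*$ and nonempty solution set $X^*$. The norm is Euclidean. The letters $C,c$ denote positive absolute constants, and $0<\varepsilon\le1/2$.

**Definition 1.** The function $f$ is *$L$-smooth* if $\nabla f$ is $L$-Lipschitz. It satisfies the *PL condition* if
$$\|\nabla f(x)\|^2\ge2\mu\,(f(x)-f^*)\qquad\text{for all }x.\tag{1}$$

Along the gradient flow $\dot y=-\nabla f(y)$, condition (1) makes $f-f^*$ decay at least like $e^{-2\mu t}$. It also gives $\frac{d}{dt}\sqrt{2(f-f^*)}\le-\sqrt\mu\,\|\dot y\|$. Together with smoothness this yields the known bounds (cf. [2])
$$\tfrac\mu2\operatorname{dist}(x,X^*)^2\le f(x)-f^*\le\tfrac L2\operatorname{dist}(x,X^*)^2.\tag{2}$$

Moreover, *every set $\{f<b\}$ with $b>f^*$ is path connected*. Indeed, join two of its points by a segment and apply the flow until the image of the whole segment lies in the set. Then connect the endpoints to their images by flow lines.

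We use the error model of the experiments in [7].

**Assumption 1.** At iteration $k$ the method receives
$$\tilde\nabla f(x^k)=\nabla f(x^k)+\|\nabla f(x^k)\|\,\xi^k,$$
where the $\xi^k$ are independent and uniform in the ball of radius $\alpha\in(0,1/2]$ centred at zero.

Write $g^k=\nabla f(x^k)$, $d^k=\tilde\nabla f(x^k)$ and $u^k=d^k/\|d^k\|$. The angle between $g^k$ and $d^k$ is at most $\arcsin\alpha\le\pi/6$. The symbols $\mathbb E_k,\mathbb P_k$ refer to conditioning on $\xi^0,\dots,\xi^{k-1}$.

Let $\Pi_k$ be an oriented plane that contains $g^k$ and is determined by the past. Let $\eta_k$ be the oriented angle from $g^k$ to the projection of $d^k$ onto $\Pi_k$. Take orthonormal coordinates in $\Pi_k$ whose first axis is $g^k$. For $|t|<\pi/2$, the inequality $\eta_k\le t$ means $\xi_2^k\cos t-\xi_1^k\sin t\le\sin t$. Hence $\eta_k$ is independent of the past, and $\sin\eta_k$ is distributed as one coordinate of $\xi^k$. That is, it has density $\rho$ and variance $\sigma^2$ given by
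$$\rho(s)\propto(\alpha^2-s^2)_+^{(n-1)/2},\qquad\sigma^2=\frac{\alpha^2}{n+2}.\tag{3}$$
The density $q(t)=\rho(\sin t)\cos t$ of $\eta_k$ is even and nonincreasing on $[0,\pi/2]$. For $n=2$, both $\rho$ and $q$ are at most $2/(\pi\alpha)$.

## 3. Steepest descent with a random relative error

> **Algorithm 1.** Steepest descent along the inexact gradient
>
> **Input:** $x^0\notin X^*$.
> 1. Set $k=0$.
> 2. Obtain $d^k=\tilde\nabla f(x^k)$.
> 3. Let $x^{k+1}$ minimize $f$ on the line $\{x^k-hd^k:h\in\mathbb R\}$.
> 4. Unless the method is stopped, increase $k$ by one and return to step 2.
>
> **Output:** the last iterate.

We assume that the minimum in step 3 is attained, which by (2) is automatic when $X^*$ is bounded. Ties are broken by any measurable rule. Put
$$f_k=f(x^k)-f^*,\quad\Delta_k=f_k-f_{k+1},\quad t_k=\|x^{k+1}-x^k\|,\quad\tau_\varepsilon=\min\{k:f_k\le\varepsilon f_0\}.$$

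Step 3 gives $g^{k+1}\perp d^k$. In the plane, therefore, the search direction turns by $\pi/2+\eta_{k+1}$ modulo $\pi$, *whatever the function is*. Without noise it alternates between two values forever. With noise it performs a random walk, and occasionally points almost exactly along the ravine. The difficulty is that the direction of the ravine moves with the iterate and depends on the same noise. We therefore begin with an estimate that allows a moving target.

### 3.1. A perturbed random walk on the circle

Write $|a|_\pi=\operatorname{dist}(a,\pi\mathbb Z)$. Let $a_k$ be any angles determined by $\xi^0,\dots,\xi^{k-1}$, and put
$$e_k=|a_{k+1}-a_k-\eta_k-\pi/2|_\pi .$$
Fix $\delta>0$ and call iteration $k$ a *hit* if $|a_k+\eta_k|_\pi\le\delta$. We prove that for every bounded stopping time $T$, with $H$ the number of hits among $k<T$,
$$\mathbb ET\le306\Big(\frac1\delta+\frac1\sigma\Big)\mathbb EH+\frac{34}{\sigma^2}\Big(2+\mathbb E\sum_{k<T}e_k\Big).\tag{4}$$
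The argument is a discrete analogue of Tanaka's formula for local time. Replacing $\delta$ by $\min\{\delta,\sigma\}$, we may assume $\delta\le\sigma$.

Let $\eta$ have density $q$, and let $F$ be the distribution function of $|\eta|$. It is concave on $[0,\infty)$. Define the 1-Lipschitz functions
$$S(a)=|\sin a|+|\cos a|,\qquad J(a)=\mathbb E\sin\big((|\eta|-|a|_\pi)_+\big).$$
Averaging over the sign of $\eta$ gives $\mathbb E|\sin(a+\eta)|=|\sin a|\,\mathbb E\cos\eta+J(a)$. Since $S\ge1$ and $\mathbb E\cos\eta\le1-\sigma^2/2$,
$$\mathbb ES(a+\eta+\pi/2)\le S(a)-\sigma^2/2+J(a)+J(a+\pi/2).\tag{5}$$

We need two properties of $J$. The first is
$$\mathbb EJ(b+\eta)\ge J(b)/16.\tag{6}$$
By symmetry and periodicity, take $b\in[0,\pi/2]$. Let $\eta'$ be an independent copy of $\eta$. On the event $-|\eta'|/2\le\eta\le0$ we have $|b+\eta|\le\max\{b,|\eta'|/2\}$, and so
$$(|\eta'|-|b+\eta|)_+\ge\tfrac12(|\eta'|-b)_+ .$$
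Given $\eta'$, this event has probability $\frac12F(|\eta'|/2)\ge\frac14F(|\eta'|)$. Using $\sin(t/2)\ge\frac12\sin t$, we obtain
$$\mathbb EJ(b+\eta)\ge\tfrac18\,\mathbb E\big[\sin\big((|\eta'|-b)_+\big)F(|\eta'|)\big].$$
Both factors are nondecreasing in $|\eta'|$, so they are positively correlated. As $\mathbb EF(|\eta'|)=1/2$, (6) follows.

The second property is
$$J(a)\le\frac{9\sigma^2}{\delta}\,\mathbb P(|a+\eta|_\pi\le\delta).\tag{7}$$
Again take $a\in[0,\pi/2]$. If $a\ge\delta/2$, the probability is at least $\mathbb P(-a\le\eta\le-a+\delta)\ge\delta q(a)$. On the other hand, (3) gives
$$J(a)\le2\int_{\sin a}^\infty s\rho(s)\,ds=\frac{2(\alpha^2-\sin^2a)_+}{n+1}\,\rho(\sin a)\le3\sigma^2q(a).$$
If $a<\delta/2$, we use $J(a)\le\sigma$. Chebyshev's inequality gives $F(\pi\sigma)\ge3/4$. By concavity the probability is at least $F(\delta)/2\ge3\delta/(8\pi\sigma)\ge\delta/(9\sigma)$. This proves (7).

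The function $G=S-16J$ is $\pi$-periodic and 17-Lipschitz. By (5) and (6),
$$\mathbb EG(a+\eta+\pi/2)\le G(a)-\sigma^2/2+17J(a).$$
Together with (7) this gives
$$\mathbb E_kG(a_{k+1})-G(a_k)\le-\frac{\sigma^2}2+\frac{153\sigma^2}{\delta}\,\mathbb P_k(\text{hit})+17\,\mathbb E_ke_k .$$
Summing over $k<T$ and using $\sup G-\inf G\le17\pi/2$, we obtain (4).

In the applications below, if $g^{k+1}=0$ we define $a_{k+1}$ so that $e_k=0$.

### 3.2. Functions of two variables

Let $n=2$, and let $f$ be $L$-smooth and satisfy (1). Write $\tau=\tau_\varepsilon$ and $w_k=\sqrt{2f_k}$. Let $Z$ be the closed convex hull of $X^*$, and let $K_k$ be the closed convex hull of $\{f\le f(x^k)\}$. If $B$ is the closed unit disc, (2) gives
$$Z+\frac{w_k}{\sqrt L}B\ \subset\ K_k\ \subset\ Z+\frac{w_k}{\sqrt\mu}B.\tag{8}$$

**Every search line supports a sublevel set.** Suppose that $y$ minimizes $f$ on a line and $f(y)>f^*$. The connected set $\{f<f(y)\}$ misses the line, so it lies on the side to which $-\nabla f(y)$ points. Its closure is $\{f\le f(y)\}$, because $f$ has no critical points outside $X^*$. By the upper bound in (2), the line is at distance at least $\sqrt{2(f(y)-f^*)/L}$ from $Z$.

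At the cost of one iteration, we may assume that $x^0$ also minimizes $f$ on a line. Then, whenever $f_k>0$,
$$K_k\subset\{y:\langle g^k,y-x^k\rangle\le0\}.\tag{9}$$

**Hits.** For $y\notin Z$, let $Py$ be the projection of $y$ onto $Z$. Put $r(y)=\|y-Py\|$ and $\nu(y)=(y-Py)/r(y)$. Let $a_k$ be the oriented angle from $\nu(x^k)$ to $g^k$. By (8) and (9) we can take $|a_k|<\pi/2$.

The $k$-th search line passes at distance $r(x^k)|\sin(a_k+\eta_k)|$ from $Px^k$, and $r(x^k)\le w_k/\sqrt\mu$. Therefore
$$w_{k+1}\le\sqrt\kappa\,|\sin(a_k+\eta_k)|\,w_k .$$
Take $\delta=1/(2\sqrt\kappa)$. Every hit then divides $f_k$ by at least 4, so before time $\tau$
$$H\le1+\log_4(1/\varepsilon).\tag{10}$$
Since $g^{k+1}\perp d^k$, the perturbation $e_k$ is at most the angle between $\nu(x^k)$ and $\nu(x^{k+1})$. It remains to show that the target direction $\nu$ cannot turn much in total.

**A potential.** Let $\Psi$ be the set of unit vectors $\nu$ for which $\langle\nu,\cdot\rangle$ has exactly one maximizer $z(\nu)$ on $Z$. Only countably many unit vectors have several maximizers, since each of them corresponds to a segment in the boundary of $Z$. Define
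$$R_k(\nu)=\max\{r\ge0:z(\nu)+r\nu\in K_k\},\qquad\Phi_k=\int_\Psi\log R_k(\nu)\,d\nu,$$
where $d\nu$ is arc length. The functions $R_k$ are nonincreasing in $k$, and (8) gives $w_k/\sqrt L\le R_k\le w_k/\sqrt\mu$. Put $\gamma_k=\Phi_k-\Phi_{k+1}$ if $k+1<\tau$, and $\gamma_k=1$ if $k+1=\tau$. Then $\gamma_k\ge0$ and
$$\sum_{k<\tau}\gamma_k\le1+\pi\log(\kappa/\varepsilon).\tag{11}$$

**Turning the target decreases the potential.** Fix the past up to time $k<\tau$ and write $x=x^k$. Let $\Gamma(t)$ be the line through $x$ whose direction is $g^k$ rotated by $t$. The actual search line is $\Gamma(\eta_k)$, and $Px$ lies on $\Gamma(-a_k)$.

Fix $e\in(0,\pi/2]$ and $s\in(0,1]$. Call $t\in[-\arcsin\alpha,\arcsin\alpha]$ *turning* if $f$ has a minimizer $y$ on $\Gamma(t)$ such that $f(y)>f^*$ and the angle between $\nu(x)$ and $\nu(y)$ is at least $e$. Such a line misses $Z$, so $t\ne-a_k$.

Suppose that $t$ is turning, that $\eta_k$ lies strictly between $-a_k$ and $t$, and that $|t-\eta_k|\ge s$. We claim that
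$$\gamma_k\ge se^2/4.\tag{12}$$

This is clear if $k+1=\tau$, so let $k+1<\tau$. Both $y$ and $Px$ lie in the half-plane (9), so the line $\Gamma(\eta_k)$ strictly separates them. By (9) at time $k+1$, the set $K_{k+1}\supset Z$ lies on the side of $Px$.

Take a point $p\ne x$ of the segment $[x,y]\subset K_k$ with $\nu:=\nu(p)\in\Psi$. Then $p=z(\nu)+r(p)\nu$. Also, $p$ lies beyond $\Gamma(\eta_k)$ at distance at least $\|p-x\|\sin s$, because $s\le|t-\eta_k|\le\pi/3$. Hence
$$R_k(\nu)\ge r(p),\qquad R_{k+1}(\nu)\le r(p)-\|p-x\|\sin s .$$
Let $\omega$ be the angle between $\nu$ and $\nu(x)$. The map $I-P$ is nonexpansive, so
$$\|p-x\|\ge\|r(p)\nu-r(x)\nu(x)\|\ge r(p)\sin\omega .$$
It follows that $\log R_k(\nu)-\log R_{k+1}(\nu)\ge\sin s\,\sin\omega$.

As $p$ runs over the segment, the continuous map $\nu(p)$ covers an arc of length $e$ starting at $\nu(x)$. All but countably many points of this arc belong to $\Psi$. Integration gives $\gamma_k\ge\sin s\,(1-\cos e)\ge se^2/4$, which is (12).

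Now let $t_+$ be the supremum of the turning values above $-a_k$, and $t_-$ the infimum of those below $-a_k$. If one of these sets is empty, omit the corresponding interval in what follows. If $e_k\ge e$, then $\eta_k$ is itself turning. Unless it belongs to $[t_+-s,t_+]\cup[t_-,t_-+s]$, there is a turning $t$ for which (12) applies. Since $q\le1/\alpha$,
$$\mathbb P_k(e_k\ge e)\le\mathbb P_k(\gamma_k\ge se^2/4)+2s/\alpha .$$
Integrating over $e\in(0,\pi/2]$, we obtain for every $b>0$
$$\mathbb E_ke_k\le\frac{\pi s}\alpha+2\,\mathbb E_k\sqrt{\gamma_k/s}\le\frac{\pi s}\alpha+b+\frac{\mathbb E_k\gamma_k}{sb}.\tag{13}$$

**Summation.** Take $s=\alpha^3/2000$ and $b=\alpha^2/600$. Here $\sigma^2=\alpha^2/4$, so $34\sigma^{-2}(\pi s/\alpha+b)\le1/2$. Substitute (10), (11) and (13) into (4) with $T=\min\{\tau,N\}$:
$$\mathbb ET\le\tfrac12\mathbb ET+C(\sqrt\kappa+\alpha^{-1})\log(1/\varepsilon)+C\alpha^{-7}\log(\kappa/\varepsilon).$$
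Letting $N\to\infty$ proves the main result.

**Theorem 1.** *Let $f:\mathbb R^2\to\mathbb R$ be $L$-smooth and satisfy the PL condition (1), and let $\kappa=L/\mu$. Under Assumption 1, for every starting point, Algorithm 1 satisfies*
$$\mathbb E\tau_\varepsilon\le C\Big(\sqrt\kappa\,\log\frac1\varepsilon+\alpha^{-7}\log\frac\kappa\varepsilon\Big).$$

**Remark 1.** The leading term does not depend on $\alpha$. For $\kappa\ge2$ and $\alpha^7\ge\kappa^{-1/2}\log\kappa$, the whole bound is $C\sqrt\kappa\log(1/\varepsilon)$. Thus an error level that tends to zero as $\kappa$ grows is already enough.

**Remark 2.** Let $M$ denote the bound in Theorem 1. It is uniform in the starting point, so Markov's inequality on consecutive blocks of iterations gives $\mathbb P(\tau_\varepsilon>j\lceil2M\rceil)\le2^{-j}$. The same applies to Theorem 2.

### 3.3. One stiff direction in arbitrary dimension

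Let $n\ge2$. Suppose that $f$ satisfies (1) and has the form
$$f(x)=\varphi(x)+\frac L2\langle v,x\rangle^2,\qquad\|v\|=1,\quad\varphi\text{ is }\ell\text{-smooth},\quad\mu\le\ell\le L.\tag{14}$$
The function $\varphi$ may be nonconvex, and $v$ is unknown to the method. An example is the quadratic penalty for one linear constraint, whose affine part is absorbed into $\varphi$.

Write $g^k=\|g^k\|(\cos a_k\,p^k+\sin a_k\,v)$, where $p^k\perp v$ is a unit vector and $|a_k|\le\pi/2$. Let $\Pi_k$ be the plane with oriented basis $(p^k,v)$. Put
$$m_k=L\langle v,u^k\rangle^2,\qquad D_k=\frac\ell\mu\cdot\frac{\Delta_k}{f_k}.$$
Since $\Delta_k/f_k\le\min\{1,\log(f_k/f_{k+1})\}$,
$$\sum_{k<\tau_\varepsilon}D_k\le\frac\ell\mu\big(1+\log(1/\varepsilon)\big).\tag{15}$$

Along the search line, the difference quotients of the derivative of $f$ lie in $[m_k-\ell,m_k+\ell]$. Also $\langle g^k,u^k\rangle\ge\frac{\sqrt3}2\|g^k\|$. Therefore
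$$\Delta_k\ge\frac{3\|g^k\|^2}{8(m_k+\ell)}.\tag{16}$$
If $m_k\le2\ell$, then (16) and (1) give $D_k\ge1/4$. Take $\delta=\sqrt{\ell/L}$. As $|\langle v,u^k\rangle|\le|\sin(a_k+\eta_k)|$, a hit implies $m_k\le\ell$. Hence $H\le4\sum_{k<T}D_k$.

Next we show that
$$e_k\le32D_k.\tag{17}$$
If $m_k\le2\ell$ or $f_{k+1}<f_k/4$, then $D_k\ge1/4$, and (17) follows from $e_k\le\pi/2$. Otherwise $f$ is strongly convex on the search line, and (16) gives
$$t_k\le\frac{\|g^k\|}{m_k-\ell}\le\frac{3\|g^k\|}{m_k+\ell}\le\frac{8\Delta_k}{\|g^k\|}.$$
Let $s^k$ be the component of $g^k$ orthogonal to $v$. By (14), $\|s^{k+1}-s^k\|\le\ell t_k$. Consider the vector
$$g'=\|g^{k+1}\|(\cos a_{k+1}\,p^k+\sin a_{k+1}\,v)\in\Pi_k .$$
We have $g'-g^{k+1}=(\|s^{k+1}\|-\|s^k\|)p^k+s^k-s^{k+1}$, which has norm at most $2\ell t_k$. Since $g^{k+1}\perp u^k$, it follows that $|\langle g',u^k\rangle|\le2\ell t_k$.

The projection of $u^k$ onto $\Pi_k$ has polar angle $a_k+\eta_k$ and length at least $\sqrt3/2$. Thus $|\langle g',u^k\rangle|\ge\frac{\sqrt3}2\|g^{k+1}\|\sin e_k$. Consequently
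$$e_k\le\frac{4\ell t_k}{\|g^{k+1}\|}\le\frac{32\,\ell\Delta_k}{\|g^k\|\,\|g^{k+1}\|}\le\frac{16\,\ell\Delta_k}{\mu\sqrt{f_kf_{k+1}}}\le32D_k .$$

Substituting the bound on $H$, (17) and (15) into (4) with $T=\min\{\tau_\varepsilon,N\}$, and letting $N\to\infty$, we obtain the following.

**Theorem 2.** *Let $f:\mathbb R^n\to\mathbb R$ satisfy (1) and (14). Under Assumption 1, for every starting point, Algorithm 1 satisfies*
$$\mathbb E\tau_\varepsilon\le C\Big(\frac{\sqrt{L\ell}}{\mu}+\frac n{\alpha^2}\cdot\frac\ell\mu\Big)\log\frac1\varepsilon .$$

**Remark 3.** The term containing $L$ depends neither on the dimension nor on the error level. Every quadratic with eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$ is covered, with $L=\lambda_1$, $\ell=\lambda_2$ and $\mu=\lambda_n$.

**Remark 4.** Theorem 2 does not need a global line search. The first stationary point of $f$ on the ray $\{x^k-hd^k:h>0\}$ also satisfies (16) and $g^{k+1}\perp d^k$, and these are the only properties of the step that we used.

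### 3.4. The exact rate in the plane

Let $f\in C^3(\mathbb R^2)$. Suppose that the set $\{f\le f(x^0)\}$ is compact and contains just one critical point, which we place at the origin. Suppose also that $A=\nabla^2f(0)$ has eigenvalues $\lambda_1\ge3\lambda_2>0$. Write $\|x\|_A^2=\langle x,Ax\rangle$. In this subsection the constants in $O(\cdot)$ may depend on $f$, $x^0$ and $\alpha$.

By compactness and nondegeneracy, both $f-f^*$ and $\|\nabla f\|^2$ are comparable to $\|x\|^2$ on this sublevel set. Each iteration decreases $f$ by at least a fixed multiple of $\|g^k\|^2$. Hence $x^k\to0$ geometrically, and $\|x^{k+1}\|=O(\|x^k\|)$. Almost surely no search line passes through the origin.

The line search conditions show that $\langle Ax^k,u^{k-1}\rangle$ and $\langle Ax^{k+1},u^k\rangle$ are $O(\|x^k\|^2)$. So, up to errors of this size, $x^k$ is $A$-orthogonal to $u^{k-1}$, and $x^{k+1}$ is the component of $x^k$ that is $A$-orthogonal to $u^k$. In two dimensions this gives
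$$\frac{\|x^{k+1}\|_A}{\|x^k\|_A}=|c_k|+O(\|x^k\|),\qquad c_k=\frac{\langle u^k,Au^{k-1}\rangle}{\|u^k\|_A\|u^{k-1}\|_A}.\tag{18}$$
Since $\eta_k$ has a bounded density, $\mathbb P_k(|c_k|\le k^{-2})=O(k^{-2})$. By the Borel–Cantelli lemma, almost surely the logarithm of the left side of (18) equals $\log|c_k|+o(1)$.

Let $\theta_k$ be the polar angle of $u^k$ modulo $\pi$, measured in an eigenbasis of $A$. Then $\theta_k=\theta_{k-1}+\pi/2+\eta_k$. Some convolution power of the step distribution has a density bounded away from zero on $\mathbb R/\pi\mathbb Z$. Hence $(\theta_{k-1},\eta_k)$ is a uniformly ergodic Markov chain. Under its invariant law, $\theta$ is uniform and independent of $\eta$. For such a chain, time averages of an integrable function converge almost surely to its invariant mean, from any initial law [14, Chapter 17].

With $m=(\lambda_1+\lambda_2)/2$ and $b=(\lambda_1-\lambda_2)/2$,
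$$|\langle u^k,Au^{k-1}\rangle|=|m\sin\eta_k+b\sin(2\theta_{k-1}+\eta_k)|,\qquad\|u^k\|_A^2=m+b\cos2\theta_k .$$
We use the classical integral
$$\frac1{2\pi}\int_0^{2\pi}\log|a+b\cos t|\,dt=\begin{cases}\log(b/2),&|a|\le b,\\[2pt]\log\big((|a|+\sqrt{a^2-b^2})/2\big),&|a|\ge b.\end{cases}$$
Its first case is the equalization property of the arcsine law that underlies [11, 12]. Here $m|\sin\eta_k|\le m/2\le b$, so the mean of the logarithm of the numerator of $|c_k|$ does not depend on $\eta_k$. The invariant mean of $\log|c_k|$ is therefore
$$\log\frac b{m+\sqrt{m^2-b^2}}=\log\frac{\sqrt{\lambda_1}-\sqrt{\lambda_2}}{\sqrt{\lambda_1}+\sqrt{\lambda_2}} .$$

**Theorem 3.** *Let $f\in C^3(\mathbb R^2)$. Suppose that $\{f\le f(x^0)\}$ is compact and contains a single critical point $x^*\ne x^0$, and that $\nabla^2f(x^*)$ is positive definite with condition number $\kappa_*\ge3$. Then for every $\alpha\in(0,1/2]$, Algorithm 1 satisfies almost surely*
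$$\lim_{k\to\infty}\big(f(x^k)-f^*\big)^{1/k}=\Big(\frac{\sqrt{\kappa_*}-1}{\sqrt{\kappa_*}+1}\Big)^2 .$$

**Remark 5.** For a quadratic of two variables, $\tau_\varepsilon/\log(1/\varepsilon)$ thus converges almost surely as $\varepsilon\to0$, and the limit is asymptotic to $\sqrt\kappa/4$ for large $\kappa$. By Fatou's lemma, the leading term of Theorem 1 is sharp up to an absolute constant. For $\alpha=0$ the worst-case limit is asymptotic to $\kappa/4$ [5].

**Remark 6.** Some dependence on $\alpha$ in Theorem 1 is necessary. For a quadratic with eigenvalues $L$ and $\mu$, the relation (18) is exact. It also holds for $k=0$, with $u^{-1}\perp g^0$. Hence
$$\frac{\Delta_k}{f_k}=\frac{L\mu\cos^2\eta_k}{\|u^k\|_A^2\|u^{k-1}\|_A^2}.$$
Start with $g^0$ on a diagonal of the eigenbasis. By Kolmogorov's inequality, with probability at least $1/2$ the first $\lfloor c\alpha^{-2}\rfloor$ directions stay within $\pi/8$ of the diagonals. On these iterations $\Delta_k/f_k\le C/\kappa$. Therefore $\mathbb E\tau_{1/2}\ge c\min\{\kappa,\alpha^{-2}\}$.

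### 3.5. When acceleration is impossible

Let $f(x)=\frac12\langle x,Ax\rangle$ with eigenvalues $L=\lambda_1\ge\dots\ge\lambda_n=\mu>0$. Let $x^0$ be an eigenvector for $\mu$, and put $\tau=\tau_{1/4}$. We may assume $\mathbb E\tau<\infty$. Since $\|x^\tau\|\le\|x^0\|/2$,
$$\Big(\sum_{k<\tau}t_k\Big)^2\ge\frac{\|x^0\|^2}4=\frac{f_0}{2\mu}.\tag{19}$$

First let $n\ge3$. For Algorithm 1 we have $t_k^2=2\Delta_k/\|u^k\|_A^2$. By (19) and the Cauchy–Schwarz inequality,
$$\sum_{k<\tau}\|u^k\|_A^{-2}\ge\frac1{4\mu}.\tag{20}$$

Anderson's inequality [15] implies that $\mathbb P(y+\xi\in E)\le\mathbb P(\xi\in E)$ for every vector $y$ and every convex set $E=-E$, when $\xi$ is uniform in a centred ball. Apply it to the sublevel sets of $\|\cdot\|_A$. Since $\|d^k\|\le\frac32\|g^k\|$, we get $\mathbb E_k\|u^k\|_A^{-2}\le\frac94\,\mathbb E\|\xi\|_A^{-2}$.

Let $\zeta$ be a standard Gaussian vector. Both $\xi$ and $\zeta$ are spherically symmetric, and $\mathbb E\|\xi\|^{-2}/\mathbb E\|\zeta\|^{-2}=n/\alpha^2$. Hence
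$$\mathbb E\|\xi\|_A^{-2}=\frac n{\alpha^2}\,\mathbb E\|\zeta\|_A^{-2}=\frac n{2\alpha^2}\int_0^\infty\prod_{i=1}^n(1+t\lambda_i)^{-1/2}dt\le\frac n{2\alpha^2}\cdot\frac{4+\log(\lambda_2/\lambda_3)}{\sqrt{\lambda_1\lambda_2}} .$$
For the last step, split the integral at $1/\lambda_2$ and $1/\lambda_3$, and keep one, two and three factors on the respective pieces. Taking expectations in (20) gives the next theorem.

**Theorem 4.** *Let $f$ be a quadratic with eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$, $n\ge3$. Under Assumption 1 there is a starting point from which Algorithm 1 satisfies*
$$\mathbb E\tau_{1/4}\ge\frac{2\alpha^2}{9n}\cdot\frac{\sqrt{\lambda_1\lambda_2}}{\lambda_n\,\big(4+\log(\lambda_2/\lambda_3)\big)} .$$

**Remark 7.** For fixed $n$, $\alpha$ and accuracy, Theorems 2 and 4 show that the effective condition number is $\sqrt{\lambda_1\lambda_2}/\lambda_n$, up to the logarithm. The spectra $(L,L,\mu)$ and $(L,L,L,\mu)$ require $\Omega(\kappa/\log\kappa)$ and $\Omega(\kappa)$ iterations. So Theorem 1 does not extend to any higher dimension.

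Now let $n=2$, and replace the line search by any rule $x^{k+1}=x^k-h_kd^k$ that depends only on the information received so far and satisfies
$$0\le h_k\le2h_{k-1}\quad(k\ge1),\qquad\Delta_k\ge\beta h_k\|d^k\|^2\tag{21}$$
for some $\beta>0$. Algorithm 1 of [7], with one gradient sample per iteration, is such a rule. For it $\beta=\frac{1-2\alpha}{2(1-\alpha)}$, where $\alpha<1/2$. Under (21) we have $t_k^2\le h_k\Delta_k/\beta$, so (19) gives $\sum_{k<\tau}h_k\ge\beta/(2\mu)$.

A step that does not increase $f$ satisfies $h_k\le Y_k:=2\langle g^k,d^k\rangle/\|d^k\|_A^2$. In an eigenbasis,
$$Y_k\le\frac4\mu,\qquad Y_k\le\frac3{L\,(g_1^k/\|g^k\|+\xi_1^k)^2}.$$
The bound $\rho\le2/(\pi\alpha)$ gives $\mathbb P_k(Y_k>y)\le\frac{4\sqrt3}{\pi\alpha}(Ly)^{-1/2}$. Integrating this over $0<y<2h_{k-1}$, and over $0<y<4/\mu$ when $k=0$, we get
$$\mathbb E_kh_k\le\frac{6.3}\alpha\sqrt{\frac{h_{k-1}}L}\le\frac{h_{k-1}}2+\frac{20}{\alpha^2L},\qquad\mathbb Eh_0\le\frac9{\alpha\sqrt{L\mu}} .$$
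Summation over $k<\tau$ yields
$$\frac\beta{2\mu}\le\mathbb E\sum_{k<\tau}h_k\le\frac{18}{\alpha\sqrt{L\mu}}+\frac{40\,\mathbb E\tau}{\alpha^2L}.$$

**Theorem 5.** *For every quadratic of two variables with condition number $\kappa$, there is a starting point from which, under Assumption 1, every rule satisfying (21) has*
$$\mathbb E\tau_{1/4}\ge\alpha^2\beta\kappa/80-\sqrt\kappa .$$

**Remark 8.** The acceleration comes from rare and very long steps. A rule that can only double its step from one iteration to the next is unable to use them.

## 4. Test functions

We apply the results to the two test problems of [7]. The numbers below are calculated from the theorems; no simulations are reported. The experiments of [7] use a different step size rule, and we do not claim to explain their tables.

### 4.1. The Rosenbrock function

The function $f(x_1,x_2)=100(x_2-x_1^2)^2+(x_1-1)^2$ has compact sublevel sets and the single critical point $(1,1)$. Its Hessian there has trace $1002$ and determinant $400$. By Theorem 3, from every other starting point and for every $\alpha\in(0,1/2]$,
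$$f(x^k)^{1/k}\to\frac{1002-40}{1002+40}=\frac{481}{521}\qquad\text{almost surely.}$$
This is about 29 iterations per decimal digit. With exact gradients, the worst-case factor for the same Hessian is $1-1600/1002^2$, or about 1444 iterations per digit.

### 4.2. The Nesterov–Skokov function

For $f(x)=\frac14(1-x_1)^2+\sum_{i<n}(x_{i+1}-2x_i^2+1)^2$, the Hessian at the minimizer is $\frac12\mathbf e_1\mathbf e_1^\top+2W^\top W$, where $W$ has rows $\mathbf e_{i+1}-4\mathbf e_i$. The matrix $WW^\top$ is tridiagonal with entries $17$ and $-4$, so its spectrum lies in $[9,25]$. Hence $n-1$ eigenvalues of the Hessian lie in $[18,50.5]$. The remaining one is at most $\frac12\cdot16^{1-n}$, as the vector $(1,4,\dots,4^{n-1})$ shows.

For $n\ge4$, Theorem 4 gives a lower bound $c\alpha^2\kappa/n$ for the quadratic model at the minimizer. The two test functions therefore fall on opposite sides of the distinction between one stiff direction and several.

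## 5. Conclusion

The works [5, 7, 8] bound how much a relative gradient error can slow a method down. We have shown that a random error of this kind can improve the order of convergence of steepest descent. It does so for all smooth PL functions in the plane, with the sharp order $\sqrt\kappa$, and for functions with one stiff direction in any dimension. Several stiff directions, or a step size that grows only by doubling, remove the gain.

These results describe one classical method and count its line searches. They are not claims of optimal oracle complexity, since methods with memory, such as cutting planes or conjugate gradients, exploit low dimension or an isolated eigenvalue more efficiently. Two gaps remain. The exponent 7 in Theorem 1 is probably not optimal, and Remark 6 only shows that it cannot be less than 2. We also do not know whether the logarithm in Theorem 4 is attained.
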